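# Limits of pointwise policy improvement with neural networks in continuous-time stochastic optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence proof of the GPI-PINN algorithm of Dupret and Hainaut rests on termination conditions that demand an improvement at every time and state. This paper shows that finite networks may be unable to meet them. We first consider networks of any size built from arithmetic, exponentials and logarithms, which covers tanh, sigmoid and softplus but not ReLU or sine activations. We give a problem with quadratic cost, $n$ states and $m\le n$ controls in which, whichever network serves as critic, an actor network with values in $[-1,1]^m$ cannot be replaced by another network without raising the Hamiltonian somewhere. If $m<n$, every such replacement also raises the cost-to-go somewhere. Under a non-resonance condition, analogous statements hold in an implicit control problem for almost every shallow tanh actor that is greedy at one suitable point. Both restrictions on $m$ are sharp. We then allow arbitrary actors and a small total tolerance. We construct uniformly parabolic problems with a constant solution in which, from a given exactly evaluated policy, the critics need total size $2^{\Omega(n)}$ to bring the error below $1/10$. These lower bounds concern pointwise conditions, not the averaged ones used in practice.

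*Keywords:* Stochastic optimal control, Policy iteration, Physics-Informed Neural Networks, Lower bounds, Functional transcendence

## 1. Introduction

Policy iteration improves a control at all states simultaneously. This monotonicity is central to its theory in continuous time (Jacka and Mijatović, 2017), and the exact iteration converges geometrically under standard assumptions when only the drift is controlled (Kerimkulov et al., 2020). In high dimensions, the value function and the control are replaced by two neural networks, the critic and the actor, see Duan et al. (2019) and Al-Aradi et al. (2022).

The GPI-PINN algorithm of Dupret and Hainaut (2026) aims to keep monotonicity in this setting. It trains each network until a pointwise inequality between the old and new Hamiltonians holds. Their Theorem 3.4 asserts uniform convergence when approximation errors are ignored, and their Corollary 3.5 extends this to sufficiently wide finite networks by universal approximation. We ask how far such an extension is possible.

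The difficulty is that an actor which is already greedy at a point must keep its value there exactly. With $n$ states and $m$ controls, these points typically form a set of dimension $n+1-m$. We show that such a set, even a single curve, can determine a network among all networks of all widths and depths.

We obtain three results. The first two concern networks built from arithmetic, exponentials and logarithms.

1. **Rigidity.** In an explicit example with $m\le n$, an actor with values in $[-1,1]^m$ can never be changed under the pointwise condition (Theorem 3.1). The conclusion of their Corollary 3.5 therefore fails there, whatever the optimizer. For $m<n$, no other network has a cost-to-go that is nowhere larger, so the obstruction applies to any method that promises improvement at all states. Theorem 3.3 gives almost-everywhere versions for the implicit example of Dupret and Hainaut, assuming non-resonance and one point of contact with the greedy control.

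2. **Sharpness.** If the Hamiltonian grows quadratically around a smooth minimizer, almost every shift of an actor can be improved when $m>n$. For the cost-to-go, this holds when $m\ge n$, given a smooth value function and nonzero noise (Proposition 3.4).

3. **An exponential lower bound.** A total tolerance of $10^{-4}$ does not remove the obstruction in high dimensions, even with unrestricted actors. For a suitable $O(n)$-Lipschitz drift and a given initial pair, the critics need total size at least $c\,2^{n/5}$ to reach an error below $1/10$ (Theorem 4.1). Yet the solution is constant and exact policy iteration converges at a dimension-free rate.

Section 2 presents the setting, two examples and the related literature. Section 3 treats exact conditions and Section 4 treats tolerances. Section 5 concludes, and the main proofs are in the Appendix.

## 2. Stochastic optimal control

Let $Q=[0,1)\times\mathbb X$ and $\bar Q=[0,1]\times\mathbb X$ with $\mathbb X\subseteq\mathbb R^n$. A feedback $u:\bar Q\to\mathbb U\subseteq\mathbb R^m$ has state process and cost-to-go

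$$
dX^u_s=f(s,X^u_s,u_s)\,ds+\sigma(s,X^u_s)\,dW_s,\qquad
V^u(t,x)=\mathbb E_{t,x}\Big[\phi(X^u_1)+\int_t^1\ell(s,X^u_s,u_s)\,ds\Big],
$$

where $u_s=u(s,X^u_s)$. We write $V=\inf_uV^u$ and denote an optimal feedback by $u^*$. The modified Hamiltonian of a critic $\Psi$ and an action $v$ is the function on $Q$ given by

$$
\tilde{\mathcal H}(\Psi,v)=\Psi_t+\ell(\cdot,v)+\Psi_x^\top f(\cdot,v)+\tfrac12\operatorname{Tr}[\sigma\sigma^\top\Psi_{xx}].
$$

Its pointwise minimizer in $v$ is the *greedy control* of $\Psi$. Algorithm 3 of Dupret and Hainaut (2026) accepts a new critic $V_{k+1}$ and a new actor $u_{k+1}$ when, everywhere on $Q$,

$$
\tilde{\mathcal H}(V_k,u_k)\le\tilde{\mathcal H}(V_{k+1},u_k)\le0,\tag{2.1}
$$

$$
\tilde{\mathcal H}(V_{k+1},u_{k+1})\le\tilde{\mathcal H}(V_{k+1},u_k).\tag{2.2}
$$

Until Section 4, we take $\mathbb X=[-1,1]^n$, $\mathbb U=\mathbb R^m$ and smooth data. We also assume that the $i$th rows of $f$ and $\sigma$ vanish when $|x_i|=1$, so that the cube is invariant. For smooth $u$, it is standard that $V^u\in C^{1,2}(\bar Q)$ and $\tilde{\mathcal H}(V^u,u)=0$. For any $\Psi\in C^{1,2}(\bar Q)$ with $\Psi(1,\cdot)=\phi$, Itô's formula gives

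$$
V^u(t,x)-\Psi(t,x)=\mathbb E_{t,x}\int_t^1\tilde{\mathcal H}(\Psi,u)(s,X^u_s)\,ds.\tag{2.3}
$$

### 2.1. Explicit optimal control

**Example 1.** Let $m\le n$, $\phi=0$ and

$$
dX_i=(1-X_i^2)\big(\mathbf 1_{i\le m}\,u_i\,dt+dW_i\big),\qquad
\ell=|u-\tau|^2,\qquad \tau_i=3x_i+\cos(\lambda_i\zeta).
$$

Here $\zeta=x_n$ if $m<n$ and $\zeta=t$ if $m=n$. The frequencies $\lambda_i=2^{i/m}$, $i=1,\dots,m$, are linearly independent over $\mathbb Q$. Clearly $V=0$ and $u^*=\tau$. Up to terms free of $v$, we have $\tilde{\mathcal H}(\Psi,v)=|v-g|^2$, with greedy control

$$
g_i=\tau_i-\tfrac12(1-x_i^2)\Psi_{x_i}.\tag{2.4}
$$

### 2.2. Implicit optimal control

**Example 2.** Following Example 2 of Dupret and Hainaut (2026), with identity weight matrix, let

$$
f(t,x,u)=F(t,x)\sin u,\qquad \ell(t,x,u)=h(t,x)+|u|^2,
$$

where $F$ is an $n\times m$ matrix and the sine acts componentwise. With $a=F^\top\Psi_x$, the $i$th greedy action minimizes $v^2+a_i\sin v$.

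Every value of the sine is attained on $[-\pi/2,\pi/2]$, so a minimizer lies in this interval. It solves $2v+a_i\cos v=0$. The map $v\mapsto-2v/\cos v$ is an analytic diffeomorphism from $(-\pi/2,\pi/2)$ onto $\mathbb R$, and we call its inverse $\kappa$. Hence the minimizer is unique and

$$
g_i=\kappa(a_i),\qquad a_i\cos g_i=-2g_i.\tag{2.5}
$$

The second derivative at the minimizer is $2+2g_i\tan g_i\ge2$.

### 2.3. Literature review

Cohen et al. (2025) analyze a neural actor-critic method in the infinite-width limit. Kim et al. (2025) bound the error of neural policy evaluation combined with exact greedy updates. Neither requires a finite actor network to satisfy (2.2). Condition (2.1) appears in Duan et al. (2019), together with a weaker actor condition that our results do not cover.

It is well known that a restricted policy class need not contain a policy that is best at all states (Singh et al., 1994), and that approximate greedy steps can hurt at some states (Kakade and Langford, 2002). Approximants that cannot be improved pointwise within a fixed degree are also classical, under the name juxtapolynomials (Motzkin and Walsh, 1959). In Section 3, by contrast, the competitors form a dense class.

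Dong et al. (2019) and Feng and Zhong (2023) show that optimal policies or values can be much harder to represent than the dynamics. Weisz et al. (2021) prove exponential query bounds for planning with a linearly representable optimal action-value function. In Section 4 the solution is constant and easy to find, and the exponential cost is caused by the termination conditions.

Two of our tools come from elsewhere. The transcendence count in Lemma 6.1 follows the method, based on Ax (1971), by which Bianconi (1997) showed that no restriction of the sine is definable from the real exponential, see also Jones et al. (2016). The counting in Theorem 4.1 uses the Vapnik–Chervonenkis (VC) bounds originating in Karpinski and Macintyre (1997).

## 3. Pointwise improvement with finite networks

Let $B\subset\mathbb R^d$ be a compact box with nonempty interior. A *network* on $B$ is a function whose components are computed by a finite sequence of gates. Each gate is one of the following:

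- a coordinate or a real constant;
- the sum or product of two earlier gates;
- the exponential of an earlier gate;
- the reciprocal of an earlier gate with no zero on $B$, or the logarithm of one that is positive on $B$.

This includes tanh, sigmoid and softplus networks of any width and depth, as well as the gated DGM architecture used for GPI-PINN. Networks are real-analytic near $B$. Their partial derivatives and their restrictions to faces are again networks.

### 3.1. Rigidity of the actor

**Theorem 3.1.** *In Example 1, let $u$ be a network on $\bar Q$ with values in $[-1,1]^m$, and let $u'$ be any $\mathbb R^m$-valued network.*

*(i) If $m\le n$ and $\tilde{\mathcal H}(\Psi,u')\le\tilde{\mathcal H}(\Psi,u)$ on $Q$ for some network $\Psi$, then $u'=u$.*

*(ii) If $m<n$ and $V^{u'}\le V^u$ on $Q$, then $u'=u$.*

The proof is in Appendix 6.2. Networks approximate $u^*$ arbitrarily well, yet for $m<n$ every nonzero network is strictly worse than the zero control at some point.

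**Corollary 3.2.** *In Example 1, let $(V_k,u_k)_{k\ge1}$ be networks satisfying (2.1)–(2.2), with $V_k\ge0$ and with $u_1$ taking values in $[-1,1]^m$. The architectures may change with $k$. Then, for all $k\ge2$,*

$$
u_k=u_1,\qquad \sup_Q|u_k-u^*|\ge1,\qquad \sup_Q|V_k-V|\ge1.
$$

*Proof.* The first claim follows from Theorem 3.1(i) by induction. At $x=(1,\dots,1)$ we have $\tau_i\ge2$, so $|u_1-u^*|\ge1$ and $\ell\ge1$. Both $f$ and $\sigma$ vanish there, so (2.1) gives $\partial_tV_k\le-1$. Hence $V_k(0,x)\ge V_k(1,x)+1\ge1$. $\square$

This example fits the framework of Dupret and Hainaut (2026). The costs are non-negative and $\bar Q$ is compact. Taking $\mathbb U=[-5,5]^m$ with output activation $5\tanh$ ensures their Lipschitz conditions and changes nothing above.

Their warm-up phase ends once $\tilde{\mathcal H}\le0$. Since $\ell\le25m$ for actions in $[-1,1]^m$, this holds strictly for the one-neuron critic $\operatorname{softplus}(200m\tanh(1-t))$ and any actor with values in $(-1,1)^m$. From such a start, with a small warm-up step, either an inner loop never terminates or the actor never changes. Thus no width yields the conclusion of their Corollary 3.5.

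In Example 2, the implicit equation (2.5) creates the same obstruction even when $F$, $h$, $\sigma$ and $\phi$ are polynomials. Call an $\mathbb R^m$-valued function *non-resonant* on a set if no nonzero integer combination of its components is constant there. For $m=1$, this only means nonconstant. A *shallow actor* of width $N$ is

$$
u_\omega(y)=b+\sum_{j=1}^N\beta_j\tanh(\alpha_j^\top y+c_j),\qquad y=(t,x),
$$

where $b,\beta_j\in\mathbb R^m$ and $\omega$ collects all the weights.

**Theorem 3.3.** *In Example 2, assume that $F$ and $\phi$ are networks, and fix $N\ge m$.*

*(i) Let $m\le n$ and fix a network $\Psi$ whose greedy control $g$ is non-resonant on $\bar Q$. For Lebesgue-almost every $\omega$ such that $u_\omega=g$ at some interior point of $\bar Q$, the only network $u'$ with $\tilde{\mathcal H}(\Psi,u')\le\tilde{\mathcal H}(\Psi,u_\omega)$ on $Q$ is $u_\omega$.*

*(ii) Let $m<n$ and assume that the terminal greedy control $g=\kappa(F(1,\cdot)^\top\phi_x)$ is non-resonant on $\mathbb X$. For Lebesgue-almost every $\omega$ such that $u_\omega(1,\cdot)=g$ at some interior point of $\mathbb X$, the only network $u'$ with $V^{u'}\le V^{u_\omega}$ on $Q$ is $u_\omega$.*

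The proof, in Appendix 6.3, also shows that the weights with such a contact point contain a nonempty open set.

For an instance of non-resonance, take $\phi=\sum_i(1+x_i)$ and $F_{ii}=1-x_i^2$, with all other entries zero. The hypothesis then holds in (ii), and it holds in (i) for every network critic that meets the terminal condition.

### 3.2. Sharpness of the dimension conditions

Call a smooth critic $\Psi$ *regular* if it has a smooth greedy control $g$ and, for every $R$, the difference $\tilde{\mathcal H}(\Psi,v)-\tilde{\mathcal H}(\Psi,g)$ lies between two positive constant multiples of $|v-g|^2$ on $\bar Q\times\{|v|\le R\}$. Every smooth critic is regular in Examples 1 and 2.

**Proposition 3.4.** *Consider any problem of Section 2, a network $u$, and a regular critic $\Psi$ with greedy control $g$. For almost every $b\in\mathbb R^m$, the following statements hold.*

*(i) If $m>n$, there are shallow actors $u'$, uniformly as close to $g$ as desired, with $\tilde{\mathcal H}(\Psi,u')\le\tilde{\mathcal H}(\Psi,u+b)$ on $Q$.*

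*(ii) Suppose that $m\ge n$, that $\Psi=V$ solves $\tilde{\mathcal H}(V,g)=0$, and that $\sigma(1,x)\ne0$ for all interior $x$. Then there are shallow actors $u'$, uniformly as close to $u^*=g$ as desired, with $V^{u'}\le V^{u+b}$ on $Q$.*

The proof is in Appendix 6.4. Among such problems, the thresholds for rigidity are therefore exactly $m\le n$ for the Hamiltonian and $m<n$ for the cost-to-go.

## 4. A high-dimensional example with tolerances

Section 3 gives no lower bound on the amount by which an inequality is violated. It is therefore natural to allow tolerances $\delta_k\ge0$ and require, everywhere on $Q$,

$$
\begin{aligned}
\tilde{\mathcal H}(V_k,u_k)-\delta_k&\le\tilde{\mathcal H}(V_{k+1},u_k)\le\delta_k,\\
\tilde{\mathcal H}(V_{k+1},u_{k+1})&\le\tilde{\mathcal H}(V_{k+1},u_k)+\delta_k.
\end{aligned}\tag{4.1}
$$

**Example 3.** Let $\mathbb X=\mathbb R^n$, $\mathbb U=[0,1]$ and $\phi=0$. For a Lipschitz function $\xi:\mathbb R^n\to[-1,1]$, and with $\theta=\tanh x_1$, set

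$$
dX=(\xi(X)+100u)\,e_1\,dt+dW,\qquad \ell=h\,(1-u)^2,\qquad
h=3+\theta+(1-t)(1-\theta^2)(\theta-\xi).
$$

Since $|\theta|+(1-\theta^2)(1+|\theta|)\le2$, we have $1\le h\le5$. The problem is uniformly parabolic and its Hamiltonian is strongly convex in $u$. Its solution is $V=0$, $u^*=1$. We start from

$$
u_1=0,\qquad V_1=(1-t)(3+\tanh x_1).\tag{4.2}
$$

A direct computation gives $\tilde{\mathcal H}(V_1,u_1)=0$, so $V_1=V^{u_1}$. Neither the initial pair nor the solution depends on $\xi$.

A *run* is a sequence $(V_k,u_k)_{k\le K}$ that starts from (4.2) and satisfies (4.1), with non-negative critics in $C^{1,2}(Q)$ and arbitrary Borel actors.

To measure size, we use gate sequences with inputs $(t,x)$ and the following gates: real constants, sums, products, reciprocals (with $1/0:=0$), exponentials and the step function $\mathbf 1_{(0,\infty)}$. A run has *size at most $S$* if $K\le S$ and one sequence of at most $S$ gates computes $\partial_tV_k$, $\partial_{x_1}V_k$ and $\Delta V_k$ for all $k\le K$. For tanh or DGM critics with $P$ weights and a softplus output, the size is $O(KnP)$. No bound on the weights is imposed.

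**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. For every $n\ge2$, there is a $Cn$-Lipschitz function $\xi$ such that every run in Example 3 with $\sum_k\delta_k\le10^{-4}$ and size at most $c\,2^{n/5}$ satisfies*

$$
V_k(0,0)-V(0,0)\ge\tfrac1{10},\qquad V^{u_k}(0,0)-V(0,0)\ge\tfrac1{10}\qquad\text{for all }k\le K.
$$

The proof is in Appendix 6.5. It shows that, in a region near the starting point, the actor can only make progress where the critics have encoded the sign of $\xi$. The function $\xi$ is chosen at random, and we have not optimized the constants.

Two comparisons show where the difficulty lies.

*Exact policy iteration is fast.* Let $V_{k+1}=V^{u_k}$ and let $u_{k+1}$ be greedy for $V_{k+1}$. These critics are classical by Schauder theory, and (4.1) holds with $\delta_k=0$. For $k\ge2$, greediness gives $\ell(\cdot,u_k)\le50|\partial_{x_1}V_k|$. Put $A_k=\sup_Qe^{-\Lambda(1-t)}|\partial_{x_1}V_k|$. Duhamel's formula and the gradient bound for the heat semigroup yield

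$$
A_{k+1}\le\sqrt{\pi/\Lambda}\,(101A_{k+1}+50A_k).
$$

For a large absolute constant $\Lambda$, this gives $A_{k+1}\le A_k/2$. Hence $\sup_QV_k=O(2^{-k})$, uniformly in $n$ and $\xi$.

*Averaged conditions are easy to meet.* In their experiments, Dupret and Hainaut replace each term of (2.1)–(2.2) by its mean under a sampling law $\mu$. With $\bar h=\int h\,d\mu$, the sequence $(V_1,0)$, $(\bar h(1-t),1)$, $(0,1)$ meets these averaged conditions and reaches the solution in two epochs.

## 5. Conclusion

Universal approximation does not imply that a policy can be improved pointwise. For networks built from exponentials and logarithms, the points where an actor is already greedy can determine it completely, and we have identified the dimensions in which this occurs. A small total tolerance can still leave an exponential cost in the state dimension, even when the solution is constant. A general convergence theory for finite networks must therefore relax the exact pointwise conditions, and a polynomial complexity bound needs more than a small tolerance. Our lower bounds do not apply to the averaged conditions and do not question the numerical results obtained with them.

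## 6. Appendix

### 6.1. Two lemmas

We use Theorem 3 of Ax (1971) in the following form. Let a field carry derivations $D_1,\dots,D_p$ whose common constants are $\mathbb C$. Let $\gamma_j,E_j$, $j=1,\dots,r$, be nonzero elements with $D_lE_j=E_jD_l\gamma_j$ for all $l,j$. If the $\gamma_j$ are $\mathbb Q$-linearly independent modulo $\mathbb C$, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(\gamma_1,\dots,\gamma_r,E_1,\dots,E_r)\ge r+\operatorname{rank}(D_l\gamma_j).
$$

**Lemma 6.1.** *Let $M\subset B\subset\mathbb R^d$ be a connected real-analytic submanifold of dimension at least $d-m$. Let $z_i,A_i,P_i$, $i\le m$, be networks on $B$ such that $A_i\cos z_i=P_i$ on $M$, no $A_i$ vanishes identically on $M$, and $z$ is non-resonant on $M$. Then every network that vanishes on $M$ vanishes on $B$.*

*Proof.* Suppose that a scalar network $w\not\equiv0$ vanishes on $M$. By analyticity, some partial derivative of $w$ does not vanish identically on $M$. Replacing $w$ by a suitable derivative, we may assume that $w=0$ and $\nabla w\not\equiv0$ on $M$. By the identity theorem, we may also shrink $M$ to a connected chart.

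Take one gate sequence that computes $w$, all $z_i,A_i,P_i$, the coordinates $y_1,\dots,y_d$ and their exponentials. Within the fraction field of the complex-valued analytic functions on $M$, let $\mathbb K$ be the subfield generated over $\mathbb C$ by the restricted gates.

Each exponential or logarithmic gate provides a pair of gates $(\gamma,e^\gamma)$. Among the restrictions of these $\gamma$ to $M$, choose a basis $\gamma_1,\dots,\gamma_r$ of their $\mathbb Q$-span modulo constants.

Separating real and imaginary parts shows that $\gamma_1,\dots,\gamma_r,\mathrm iz_1,\dots,\mathrm iz_m$ are $\mathbb Q$-linearly independent modulo $\mathbb C$. Their Jacobian in the chart has rank $\dim M$, because the coordinates $y_j$ belong to their span modulo constants. Each $e^{\mathrm iz_i}$ is algebraic over $\mathbb K$, being a root of $E^2-2(P_i/A_i)E+1$. Ax's theorem therefore gives

$$
\operatorname{trdeg}_{\mathbb C}\mathbb K\ge r+m+\dim M\ge r+d.
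$$

The $\mathbb C$-derivations $D:\mathbb K\to\mathbb K$ form a $\mathbb K$-vector space of dimension $\operatorname{trdeg}_{\mathbb C}\mathbb K$. Those satisfying the $r$ linear conditions $De^{\gamma_j}=e^{\gamma_j}D\gamma_j$ thus form a subspace $\mathcal D$ of dimension at least $d$.

Any other pair $(\gamma,e^\gamma)$ satisfies $q\gamma=\sum_jq_j\gamma_j+\text{const}$ on $M$, for some integers $q\ne0$ and $q_j$. Then $(e^\gamma)^q=\text{const}\cdot\prod_j(e^{\gamma_j})^{q_j}$, so $De^\gamma=e^\gamma D\gamma$ for all $D\in\mathcal D$. Induction along the gate sequence now shows that, for every gate $G$, the restrictions $(\partial_jG)|_M$ belong to $\mathbb K$ and

$$
DG=\sum_{j=1}^d(\partial_jG)|_M\,Dy_j,\qquad D\in\mathcal D.
$$

Hence the linear map $D\mapsto(Dy_1,\dots,Dy_d)$ from $\mathcal D$ to $\mathbb K^d$ is injective. It is then surjective, since $\dim\mathcal D\ge d$. But $w=0$ in $\mathbb K$, so $\sum_j(\partial_jw)|_M\,Dy_j=0$ for all $D\in\mathcal D$. This forces $\nabla w=0$ on $M$, a contradiction. $\square$

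The second lemma reduces a comparison of costs to an inequality at the terminal time. Put $H(x,v)=\ell(1,x,v)+\phi_x(x)^\top f(1,x,v)$.

**Lemma 6.2.** *Let $u\ne u'$ be networks with $V^{u'}\le V^u$ on $Q$, and write $\bar u=u(1,\cdot)$. There is a network $w\not\equiv0$ on $\mathbb X$ such that one of the following inequalities holds on all of $\mathbb X$:*

$$
H(\cdot,\bar u+w)-H(\cdot,\bar u)\le0\qquad\text{or}\qquad w^\top\nabla_vH(\cdot,\bar u)\le0.\tag{6.1}
$$

*Proof.* By analyticity, $u'-u=(1-t)^jw(x)+O((1-t)^{j+1})$ for some $j\ge0$ and $w\not\equiv0$. The function $w$ is a multiple of $\partial_t^j(u'-u)(1,\cdot)$, so it is a network. Since $V^u_x$ is continuous and equals $\phi_x$ at $t=1$, the function

$$
(1-t)^{-j}\big[\tilde{\mathcal H}(V^u,u')-\tilde{\mathcal H}(V^u,u)\big]
$$

extends continuously to $\bar Q$. Its terminal value $R(x)$ is the first expression in (6.1) if $j=0$ and the second if $j\ge1$. Apply (2.3) to the feedback $u'$ and the critic $V^u$, recalling that $\tilde{\mathcal H}(V^u,u)=0$. We obtain

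$$
\frac{R(x)}{j+1}=\lim_{t\uparrow1}\frac{V^{u'}(t,x)-V^u(t,x)}{(1-t)^{j+1}}\le0.\qquad\square
$$

### 6.2. Proof of Theorem 3.1

*First part.* Suppose that $u'\ne u$. In case (i), put $B=\bar Q$, $w=u'-u$ and $G=u-g$, with $g$ from (2.4). The hypothesis reads $|G+w|^2\le|G|^2$. In case (ii), put $B=\mathbb X$ and $G=\bar u-\tau$, and take $w$ from Lemma 6.2, where $H(x,v)=|v-\tau|^2$.

In both cases, $w$ is a nonzero network on a box $B$ of dimension $d>m$, and

$$
w^\top G\le0\ \text{ on }B,\qquad G_i=P_i-\cos(\lambda_i\zeta)
$$

for some networks $P_i$. Since $|u_i|\le1$, we also have $G_i\le-1$ where $x_i=1$ and $G_i\ge1$ where $x_i=-1$.

*Second part.* We find many common zeros of $w$ and $G$. Call the $d-m$ coordinates other than $x_1,\dots,x_m$ the base coordinates. They include $\zeta$. Fix an interior point of the base and choose $\varepsilon>0$ with $\varepsilon\sup_B|w|<1$.

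The $i$th component of $G-\varepsilon w$ has opposite strict signs on the faces $x_i=\pm1$. By the Poincaré–Miranda theorem, $G=\varepsilon w$ at an interior point above the chosen base point. There $\varepsilon|w|^2=w^\top G\le0$, so $w=G=0$. Consequently, the set

$$
Z=\{y\in\operatorname{int}B:\ w(y)=G(y)=0\}
$$

projects onto the interior of the base.

*Third part.* A real-analytic set is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, the projection has rank $d-m$ somewhere on one such submanifold $M\subset Z$. Thus $\dim M\ge d-m$ and $\zeta$ is nonconstant on $M$.

It follows that $(\lambda_i\zeta)_{i\le m}$ is non-resonant on $M$, while $\cos(\lambda_i\zeta)=P_i$ there. Lemma 6.1 gives $w\equiv0$, a contradiction. $\square$

**Remark 6.3.** For $m=1$, all analytic activations can be covered at the price of non-analytic data. Replace $\cos(\lambda_1\zeta)$ by a smooth, nowhere analytic function $\chi(\zeta)$ with $|\chi|\le1$, and let $u,u',\Psi$ be any functions analytic near $\bar Q$. The first two parts of the proof are unchanged, with analytic functions in place of networks.

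By the same decomposition and Sard's theorem, the interior zeros of $w\not\equiv0$ are covered by countably many compact sets, each of which has a null projection or lies in an analytic graph over the base. By Baire's theorem, $Z$ contains an analytic graph over an open set. Then $\chi$ is analytic on an interval, a contradiction.

### 6.3. Proof of Theorem 3.3

*First part.* We show that the contact set is almost always non-resonant. Take $B=\bar Q$ in case (i). In case (ii), take $B=\mathbb X$ and restrict all actors to $t=1$. In both cases $d=\dim B\ge m+1$.

Write $\omega=(\omega',b)$, $u_\omega=v_{\omega'}+b$ and $G=g-v_{\omega'}$. The interior contact set is $Z=G^{-1}(b)\cap\operatorname{int}B$. For $q\in\mathbb Z^m\setminus\{0\}$, let $J_q(y,\omega')$ be the Gram determinant of

$$
\nabla G_1,\ \dots,\ \nabla G_m,\ \nabla(q^\top g).
$$

This function is analytic, and it is not identically zero. Indeed, non-resonance gives an interior point $y$ with $\nabla(q^\top g)(y)\ne0$. Since $N\ge m$, the Jacobian of $v_{\omega'}$ at $y$ can be prescribed freely, and since $d\ge m+1$, the listed vectors can be made independent. Taking $b=G(y)$ and applying the implicit function theorem also gives an open set of weights with $Z\ne\emptyset$.

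By Fubini's theorem, for almost every $\omega'$ the set $E=\bigcup_q\{y:J_q(y,\omega')=0\}$ is null. Fix such an $\omega'$. By Sard's theorem and the coarea formula, for almost every $b$ the set $Z$ is either empty or an analytic manifold of dimension $d-m$ in which $E\cap Z$ is null. The sets of weights involved are measurable, as they are obtained from projections of Borel sets. Hence, for almost every $\omega$ with $Z\ne\emptyset$, there is a point $y\in Z\setminus E$.

Let $M$ be a small connected neighborhood of $y$ in $Z$. No vector $\nabla(q^\top g)(y)$ is normal to $M$, so $u_\omega=g$ is non-resonant on $M$. By (2.5), $a_i\cos u_{\omega,i}=-2u_{\omega,i}$ on $M$. The network $a_i$ cannot vanish identically on $M$, since $u_{\omega,i}$ is nonconstant there. By Lemma 6.1, every network that vanishes on $M$ is zero.

*Second part.* In case (i), $u_\omega$ is the unique minimizer of the Hamiltonian at each point of $M$. Hence $u'=u_\omega$ on $M$, and therefore on $\bar Q$.

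In case (ii), suppose that $u'\ne u_\omega$ and take $w\not\equiv0$ from Lemma 6.2. It suffices to show that $w=0$ on $M$. Under the first alternative in (6.1), this follows again from uniqueness of the minimizer.

Under the second alternative, fix $x^0\in M$. Since the second derivative at the minimizer is at least $2$, near $x^0$ we have

$$
\partial_{v_i}H(x,\bar u(x))=c_i(x)\,(\bar u_i-g_i)(x)
$$

with continuous functions $c_i>0$. As $\bar u-g$ is a submersion at $x^0$, there are points $x^\varepsilon\to x^0$, as $\varepsilon\downarrow0$, with $(\bar u-g)(x^\varepsilon)=\varepsilon w(x^0)$. Evaluate (6.1) at $x^\varepsilon$, divide by $\varepsilon$ and pass to the limit. This gives $\sum_ic_i(x^0)w_i(x^0)^2\le0$, so $w(x^0)=0$. $\square$

### 6.4. Proof of Proposition 3.4

*First part.* Take $B=\bar Q$ in case (i) and $B=\{1\}\times\mathbb X$ in case (ii), so that $\dim B\le m$. Almost every $b$ is a regular value of $(g-u)|_B$ and lies outside the image of the relative boundary of $B$. For such $b$, the set $Z=\{y\in B:u+b=g\}$ is finite and relatively interior, and the Jacobian is invertible at each of its points. Therefore

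$$
|u+b-g|\ge c\rho\ \text{ on }B,\qquad \rho=\min(1,\operatorname{dist}(\cdot,Z)),
$$

with $\rho=1$ if $Z$ is empty. Here and below, $c,C>0$ denote constants independent of $\varepsilon\in(0,1)$.

Shallow actors of all widths form a linear space that is dense in $C^1(\bar Q;\mathbb R^m)$ (Hornik, 1991). Evaluation on the finite set $Z$ maps this space onto $(\mathbb R^m)^Z$, so it has a linear right inverse. Correcting a good approximation with this inverse, we obtain a shallow actor $u'$ with $\|u'-g\|_{C^1}\le\varepsilon$ and $u'=g$ on $Z$. Then $|u'-g|\le C\varepsilon\rho$ on $B$. For small $\varepsilon$, regularity of $\Psi$ proves (i).

*Second part.* For (ii), write $r=1-t$. Choose a smooth function $\psi$ on $\mathbb X$ that is comparable to $\rho^2$ and equals $|x-z|^2$ near each contact point $z$. On $\bar Q$ we have

$$
|u+b-g|^2\ge c\psi-Cr^2,\qquad |u'-g|^2\le C\varepsilon^2(\psi+r^2).
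$$

Let $\mathcal L$ be the generator of either feedback. Then $\mathcal L\psi\le C$. At each terminal contact point, $\mathcal L\psi=\operatorname{Tr}\sigma\sigma^\top>0$, so $\mathcal L\psi\ge c-C\psi$ for small $r$.

By Dynkin's formula and Gronwall's inequality, $\mathbb E_{t,x}\psi(X_s)$ is at most $\psi(x)+C(s-t)$, and for small $r$ it is at least $c(\psi(x)+s-t)$. Formula (2.3) with $\Psi=V$ now gives, for some $r_0>0$,

$$
V^{u'}-V\le C\varepsilon^2r(\psi+r)\ \text{ on }Q,\qquad
V^{u+b}-V\ge cr(\psi+r)\ \text{ for }r\le r_0.
$$

For $r>r_0$, the Markov property and $\tilde{\mathcal H}(V,\cdot)\ge0$ give $V^{u+b}-V\ge cr_0^2$. Hence $V^{u'}\le V^{u+b}$ on $Q$ for small $\varepsilon$. $\square$

### 6.5. Proof of Theorem 4.1

Put $\delta=10^{-4}$ and $\Omega=[0,\tfrac14]\times\{x:|x_1|\le1\}$.

*First part.* We show that, on $\Omega$, the critics reveal $\xi$ wherever $|\xi|=1$ and the actor moves by more than $\delta$. For a run, set

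$$
p_k=\partial_{x_1}(V_k-V_1),\qquad r_k=(\partial_t+\tfrac12\Delta)(V_k-V_1).
$$

Since $\tilde{\mathcal H}(V_1,0)=0$, we have

$$
\tilde{\mathcal H}(V_k,v)=r_k+(\xi+100v)p_k+100v\,\partial_{x_1}V_1-hv(2-v).\tag{6.2}
$$

Fix $y\in\Omega$, where $0.31\le\partial_{x_1}V_1\le1$. If $|p_k(y)|\le1/5$, then for all $v\in[0,1]$,

$$
\partial_v\tilde{\mathcal H}(V_k,v)=100\,\partial_{x_1}V_k-2h(1-v)\in[1,120].\tag{6.3}
$$

Let $j\ge2$ be the first index with $|p_j(y)|>1/5$, and put $j=K+1$ if there is none. Define the *decoder* of the run by $\Phi(y)=-\operatorname{sgn}(r_j(y)p_j(y))$ if $j\le K$, and $\Phi(y)=0$ otherwise.

By (4.1) and (6.3), the upward moves of $u_1(y),\dots,u_{j-1}(y)$ sum to at most $\delta$. This sequence starts at zero and is non-negative. Hence it stays in $[0,\delta]$, and its downward moves also sum to at most $\delta$.

Suppose that $j\le K$. Between the pairs $(V_1,u_1)$ and $(V_j,u_{j-1})$, the critic steps lower $\tilde{\mathcal H}$ at $y$ by at most $\delta$ in total, and the actor steps lower it by at most $120\delta$. Therefore

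$$
-121\delta\le\tilde{\mathcal H}(V_j,u_{j-1})\le\delta.
$$

With $v=u_{j-1}(y)\le\delta$, equation (6.2) gives $|r_j+(\xi+100v)p_j|\le221\delta<0.03$. If $|\xi(y)|=1$, then $|(\xi+100v)p_j|>0.19$, and so $\Phi(y)=\xi(y)$.

We have proved that, at every $y\in\Omega$ with $|\xi(y)|=1$,

$$
\Phi(y)\in\{0,\xi(y)\},\qquad\text{and}\qquad \Phi(y)=0\ \Longrightarrow\ u_k(y)\le\delta\ \text{ for all }k\le K.\tag{6.4}
$$

*Second part.* We choose $\xi$ so that small decoders vanish on most of $\Omega$. Let $S=\lfloor c\,2^{n/5}\rfloor$. We may assume $S\ge1$, since otherwise there is no run to consider. Let $\mathcal F$ be the family of all decoders formed by the above rule from at most $S$ triples of outputs of a sequence of at most $S$ gates. This family does not depend on $\xi$.

We use Theorem 8.14 of Anthony and Bartlett (1999): a class of binary functions with $p$ real parameters, computed by at most $q$ arithmetic operations, exponentials and comparisons, has VC dimension $O(p^2q^2)$. For a fixed wiring of the gates, the classes of sets $\{\Phi=1\}$ and $\{\Phi=-1\}$ therefore have VC dimension $O(S^4)$. There are $(n+S)^{O(S)}$ wirings. By Sauer's lemma, $\mathcal F$ induces at most $\Pi$ patterns on any set of $2^{n-1}$ points, where

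$$
\log_2\Pi=O(nS^4).
$$

Assign independent uniform signs $\eta(o)$ to the $2^{n-1}$ orthants $o$ of the variables $(x_2,\dots,x_n)$. On the orthant $o$, put

$$
\xi(x)=\eta(o)\min\Big(1,\ Cn\min_{i\ge2}|x_i|\Big).
$$

This function vanishes on the boundaries of the orthants and is $Cn$-Lipschitz. Let $\Omega'\subset\Omega$ be the set where $|\xi|=1$, which does not depend on $\eta$.

Let $\nu(dt,dx)=dt\,\mathcal N(0,tI_n)(dx)$ on $[0,\tfrac14]\times\mathbb R^n$. Bounding each Gaussian marginal density by $(2\pi t)^{-1/2}$ gives $\nu(\Omega\setminus\Omega')\le1/C$. Both $\nu$ and $\Omega'$ are invariant under sign changes of $x_2,\dots,x_n$. The orbit of a point $y\in\Omega'$ contains one point in each orthant.

Among the decoders with $\Phi\in\{0,\xi\}$ on this orbit, let $N_\eta(y)$ be the largest number of orbit points at which $\Phi\ne0$. This function is Lebesgue measurable, because its superlevel sets are projections of Borel sets. A fixed pattern with $l$ nonzero entries agrees with $\eta$ at all of them with probability $2^{-l}$. Hence

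$$
\mathbb E_\eta N_\eta(y)\le\sum_{l\ge1}\min(1,\Pi2^{-l})\le\log_2\Pi+2.
$$

We fix $\eta$ such that $\int_{\Omega'}N_\eta\,d\nu\le\log_2\Pi+2$.

For any run of size at most $S$, let $\Gamma=\{y\in\Omega:\max_ku_k(y)>\delta\}$. Averaging over orbits and using (6.4), we get

$$
\nu(\Gamma)\le\frac1C+\frac{\log_2\Pi+2}{2^{n-1}}=\frac1C+O\big(c^4n2^{-n/5}\big).\tag{6.5}
$$

By choosing the absolute constants $C$ large and $c$ small, we can make this bound as small as we wish, uniformly in $n$.

*Third part.* We turn (6.5) into a bound on the cost. Fix $k$ and let $X$ be the weak solution started at $(0,0)$ under $u_k$. Put $\Theta=\int_0^{1/4}\mathbf 1_\Gamma(t,X_t)\,dt$. The drift is bounded by $101$, so the Girsanov density of the law of $X$ on $[0,\tfrac14]$ has second moment at most $e^{101^2/4}$ under Wiener measure. By the Cauchy–Schwarz inequality,

$$
\mathbb E\,\Theta\le e^{101^2/8}\,(\nu(\Gamma)/4)^{1/2}.
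$$

We fix $c$ and $C$ so that the right-hand side is at most $10^{-6}$. By the inequalities of Markov and Doob, the event

$$
\Big\{\Theta\le10^{-4},\ \sup_{t\le1/4}|W^{(1)}_t|\le0.72\Big\}
$$

has probability at least $1-0.01-0.25/0.72^2>1/2$. On this event, and until $(t,X_t)$ first leaves $\Omega$,

$$
|X^{(1)}_t|\le0.72+\tfrac14(1+100\delta)+100\,\Theta<0.99.
$$

The process therefore stays in $\Omega$ up to time $1/4$, and $u_k\le\delta$ along its path except during a time $\Theta$. Since $h\ge1$,

$$
V^{u_k}(0,0)\ge\mathbb E\int_0^{1/4}\ell\,dt\ge\tfrac12\big(\tfrac14-10^{-4}\big)(1-\delta)^2>0.12.
$$

Finally, (4.1) gives $\tilde{\mathcal H}(V_k,u_k)\le2\delta$. Since $V_k\ge0$, Itô's formula with localization yields

$$
V_k(0,0)\ge\mathbb E\int_0^{1/4}\ell\,dt-\frac\delta2>\frac1{10}.
$$

As $V=0$, both claims follow. $\square$
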